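\documentclass[final,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{The Latent Capacity Region of Symmetric Broadcast:\\ A Short Proof by the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$-user broadcast with one message for each nonempty set of receivers, where the rate of a message depends only on the size of its set. Tian characterized the latent capacity region of this problem, i.e., the rate vectors supported by every channel that supports a given one. We give a short, self-contained proof of his theorem, for every $K$ and every non-negative symmetric rate vector. The converse expands a joint entropy by the chain rule, with larger receiver sets first, and compares partial sums of the terms with the message rates and with the link capacities. It needs no multiway submodularity lemma and no structural analysis of extremal solutions. The forward part uses only message splitting and single parity checks.
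\end{abstract}

\begin{IEEEkeywords}
Broadcast channel, combination network, common message, latent capacity region.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Some features of a broadcast capacity region can be deduced without knowing the channel. A bit delivered to two receivers may serve as a private bit for either of them, and two private bits may be set equal to form a common bit. One achievable rate vector therefore forces many others to be achievable. Exactly which ones does it force?

Grokop and Tse \cite{GT} posed this question and answered it for two and three users. Tian \cite{Tian} named the set of forced vectors the \emph{latent capacity region}, and determined it for any number of users in the symmetric case, where the rate of a message depends only on how many receivers want it. His answer is that rate can be traded between any two message levels at fixed exchange rates, and that nothing more is possible. The forward part in \cite{Tian} uses maximum distance separable (MDS) codes. The converse is the difficult part. It first determines the structure of certain optimal solutions of a linear program, and then follows this structure through two nested inductions, using the $K$-way submodularity inequality of \cite{HKL}.

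Salimi, Liu and Cui found a second route. They derived generalized cut-set bounds for arbitrary broadcast networks from several new lemmas on submodular functions \cite{SLC15}, and combined these bounds with a polyhedral argument to obtain a half-space description of Tian's region \cite{SLC14}. Romero and Varanasi \cite{RV16,RV20} gave another achievability proof for the underlying combination network, by rate splitting and superposition coding.\footnote{Our step-by-step comparisons are with \cite{Tian} and with the arXiv version of \cite{SLC15}, whose numbering we use. The conference papers \cite{SLC14,RV16} are described only in outline.}

In this work we prove Tian's theorem in its original parametric form, without using any of these results. The converse rests on two observations. First, if the receiver sets are listed from largest to smallest, all the entropy inequalities we need follow directly from the chain rule. Second, the linear program need not be solved. The best value obtainable from a unit of rate at level $i$, suitably normalized, is a maximum of non-negative multiples of $\min\{1,i/j\}$. It therefore has two monotonicity properties, and these are exactly what is needed to add up the entropy inequalities. For the forward part, we observe that exchanges between adjacent levels suffice, and that these need only one parity check.

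The theorem and the entropy inequalities are known, and our contribution is the shorter derivation. Beyond basic properties of entropy, we use only Fano's inequality, the capacity of the erasure channel \cite{CT}, and the separation of a point from a compact convex set by a hyperplane.

\section{Problem Definition and Preliminaries}

Let $\mathcal{I}_K=\{1,2,\ldots,K\}$ index the receivers. The letters $\cA$ and $\cB$ always denote nonempty subsets of $\mathcal{I}_K$. We call $|\cA|$ the level of $\cA$, and write $N_i=\binom{K}{i}$ for the number of sets at level $i$. Logarithms are to base two. A broadcast channel $p$ is given by transition laws $p(y_1^n,\ldots,y_K^n|x^n)$, with no restriction on alphabets or memory.

\begin{definition}
Let $\vec{R}=(R_1,\ldots,R_K)$ be non-negative. In an $(n,\vec{R})$ code, the encoder maps independent uniform messages $W_{\cA}$, of $nR_{|\cA|}$ bits each, to an input $X^n$. Receiver $k$ estimates $\mathcal{W}_k=\{W_{\cA}:k\in\cA\}$ from its output $Y_k^n$. The probability that some receiver errs is denoted by $P_e^{(n)}$. The vector $\vec{R}$ is achievable if there are $(n,\vec{R})$ codes with $P_e^{(n)}\to0$. The symmetric capacity region $\cC_p$ is the closure of the set of achievable vectors.
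\end{definition}

As usual, we ignore the rounding of lengths to integers. It costs a bounded number of bits per message in what follows, and this loss is absorbed by the closure.

\begin{definition}
The latent capacity region implied by $\vec{R}^*$ is
\begin{align*}
\cC(\vec{R}^*)=\bigcap_{p:\,\vec{R}^*\in\cC_p}\cC_p .
\end{align*}
\end{definition}

The forward proof feeds an existing code with messages that are not independent and uniform. The standard device of a random shift shows that this is harmless.

\begin{lemma}
\label{lemma:reuse}
Suppose new messages $W'=(W'_{\cA})$ are mapped to the messages $W=F(W')$ of a given code so that, for each $k$, the collection $\{W'_{\cA}:k\in\cA\}$ is a function of $\{W_{\cA}:k\in\cA\}$. Then there is a code for $W'$ with the same length and no larger error probability.
\end{lemma}

\begin{IEEEproof}
Let $D=(D_{\cA})$ be uniform on the message set of the given code, independent of $W'$, and known to all terminals. Send $F(W')\oplus D$, and let each receiver remove the shift from the messages it decodes. Since $F(W')\oplus D$ is uniform, the error probability averaged over $D$ is at most $P_e^{(n)}$. Some fixed value of $D$ does at least as well.
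\end{IEEEproof}

In particular, padding with zeros shows that any coordinate of an achievable vector may be lowered.

\section{Main Result}

The exchange rates of \cite{Tian} are $\phi_{i,i}=1$ and
\begin{align*}
\phi_{i,j}=\binom{K-i}{j-i}^{-1}\binom{j-1}{j-i}\quad(i<j),\qquad
\phi_{i,j}=\binom{i}{i-j}^{-1}\binom{K-j}{i-j}\quad(i>j).
\end{align*}
These two expressions equal $\frac{(j-1)!\,(K-j)!}{(i-1)!\,(K-i)!}$ and $\frac{j!\,(K-j)!}{i!\,(K-i)!}$, respectively. Thus in all cases
\begin{align}
\phi_{i,j}=\frac{N_i}{N_j}\min\Big\{1,\frac{i}{j}\Big\}.\label{eqn:phi}
\end{align}
Let $\cC^*(\vec{R}^*)$ consist of the vectors $\vec{R}$ for which there exist $r_{i,j}\geq0$ with
\begin{align}
\sum_{j=1}^K r_{i,j}\leq R_i^*\quad(i\in\mathcal{I}_K),\qquad
0\leq R_j\leq\sum_{i=1}^K\phi_{i,j}r_{i,j}\quad(j\in\mathcal{I}_K).\label{eqn:region}
\end{align}
Here $r_{i,j}$ is the amount of level-$i$ rate spent on level-$j$ messages.

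\begin{theorem}[Tian]
\label{theorem:main}
For every $K$ and every non-negative $\vec{R}^*=(R_1^*,\ldots,R_K^*)$,
\begin{align*}
\cC(\vec{R}^*)=\cC^*(\vec{R}^*).
\end{align*}
\end{theorem}

Section \ref{sec:forward} shows that $\vec{R}^*\in\cC_p$ implies $\cC^*(\vec{R}^*)\subseteq\cC_p$ for every channel $p$. Section \ref{sec:converse} gives a discrete memoryless channel $p^*$ with $\vec{R}^*\in\cC_{p^*}\subseteq\cC^*(\vec{R}^*)$. These two facts prove the theorem. They also verify the two conditions in the equivalent definition of $\cC(\vec{R}^*)$ given in \cite[Definition 3]{Tian}.

\section{Proof of the Forward Part of Theorem \ref{theorem:main}}
\label{sec:forward}

\begin{IEEEproof}
We first exchange rate between levels $i$ and $i+1$ of an achievable vector $\vec{R}$. Assign a packet of $nt$ bits to every pair $(\cA,\cB)$ with $\cA\subset\cB$, $|\cA|=i$ and $|\cB|=i+1$. Each $\cA$ occurs in $K-i$ pairs, and each $\cB$ in $i+1$ pairs. There are two ways to use the packets. In both, the message bits not set aside for packets keep their original use, and Lemma \ref{lemma:reuse} supplies the new code.

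\emph{Down-exchange}, for $(i+1)t\leq R_{i+1}$. Carry packet $(\cA,\cB)$ inside $W_{\cB}$, and fill it with new data for $\cA$. Every receiver in $\cA$ obtains it. We spend $(i+1)t$ at level $i+1$ and gain $(K-i)t$ at level $i$. The ratio of gain to cost is $(K-i)/(i+1)=\phi_{i+1,i}$.

\emph{Up-exchange}, for $(K-i)t\leq R_i$. Carry packet $(\cA,\cB)$ inside $W_{\cA}$. For each $\cB$, fill $i$ of its packets with new data for $\cB$, and the remaining one with their modulo-two sum. A receiver $k\in\cB$ obtains all these packets except $(\cB\setminus\{k\},\cB)$, which it recovers by adding the others. We spend $(K-i)t$ at level $i$ and gain $it$ at level $i+1$. The ratio is $i/(K-i)=\phi_{i,i+1}$.

By (\ref{eqn:phi}), the product of these ratios along the monotone path from level $i$ to level $j$ telescopes to $\phi_{i,j}$. Thus rate $r$ at level $i$ can be turned into rate $\phi_{i,j}r$ at level $j$, with no net change at other levels.

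Now let $\vec{R}$ and $(r_{i,j})$ satisfy (\ref{eqn:region}), and suppose that $\vec{R}^*$ is achievable. For each pair $i\neq j$ in turn, convert the amount $r_{i,j}$ from level $i$ to level $j$. By the first condition in (\ref{eqn:region}), enough rate is always available. Level $j$ ends with rate at least $\sum_i\phi_{i,j}r_{i,j}\geq R_j$, so $\vec{R}\in\cC_p$. If we know only that $\vec{R}^*\in\cC_p$, then $(1-\epsilon)\vec{R}^*$ is achievable for $0<\epsilon<1$. The same argument gives $(1-\epsilon)\vec{R}\in\cC_p$, and we let $\epsilon\to0$.
\end{IEEEproof}

For $K=3$ and $i=2$, the up-exchange is the coding operation found in \cite{GT}. In general, the two exchanges are the adjacent-level cases of the scheme in \cite{Tian}.

\section{Proof of the Converse Part of Theorem \ref{theorem:main}}
\label{sec:converse}

We use the channel of \cite{GT,Tian}, which has one link for each receiver set, and add erasures so that all real rates are covered at once. Fix an integer $m>\max_iR_i^*$. The channel input consists of a symbol $X_{\cA}\in\{0,1\}^m$ for each $\cA$. The output $V_{\cA}$ of link $\cA$ equals $X_{\cA}$ with probability $R^*_{|\cA|}/m$, and is an erasure symbol otherwise. Erasures are independent across links and time, and independent of the input. Receiver $k$ observes
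\begin{align*}
Y_k=\{V_{\cA}:k\in\cA\}.
\end{align*}
Call this channel $p^*$. An erasure channel that delivers an $m$-bit symbol with probability $q$ has capacity $mq$ \cite{CT}, so link $\cA$ has capacity $R^*_{|\cA|}$. Coding $W_{\cA}$ on link $\cA$ alone therefore shows that $\vec{R}^*\in\cC_{p^*}$.

\begin{theorem}
\label{theorem:plane}
For every $\vec{R}\in\cC_{p^*}$ and every non-negative $\vec{a}=(a_1,\ldots,a_K)$,
\begin{align}
\sum_{i=1}^K a_iR_i\leq\sum_{i=1}^K R_i^*\max_{j\in\mathcal{I}_K}a_j\phi_{i,j}.\label{eqn:plane}
\end{align}
\end{theorem}

This implies $\cC_{p^*}\subseteq\cC^*(\vec{R}^*)$, by the same bounding-plane reduction as in \cite{Tian}. The right side of (\ref{eqn:plane}) is the value of $\vec{a}\cdot\vec{R}'$ at a point $\vec{R}'\in\cC^*(\vec{R}^*)$, obtained by spending all of each $R_i^*$ on a maximizing level $j$. On the other hand, $\cC^*(\vec{R}^*)$ is compact and convex, so any non-negative $\vec{R}$ outside it satisfies $\vec{a}\cdot\vec{R}>\max_{\vec{R}'\in\cC^*(\vec{R}^*)}\vec{a}\cdot\vec{R}'$ for some $\vec{a}$. Replacing the negative entries of $\vec{a}$ by zero does not decrease the left side. It leaves the maximum unchanged, since $\cC^*(\vec{R}^*)$ is closed under setting coordinates to zero. Hence such an $\vec{R}$ violates (\ref{eqn:plane}).

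It remains to prove Theorem \ref{theorem:plane}.

\subsection{Two Bounds From the Chain Rule}

Consider $(n,\vec{R})$ codes on $p^*$ with $P_e^{(n)}\to0$. Let $S$ be the pattern of all erasures in the block, which is independent of the messages. Counting unerased bits and applying Fano's inequality give, respectively,
\begin{align}
H(V_{\cA}^n|S)\leq nR^*_{|\cA|},\qquad H(\mathcal{W}_k|Y_k^n)\leq n\delta_n,\label{eqn:basic}
\end{align}
for all $\cA$ and $k$, where $\delta_n\to0$.

Fix a total order $\prec$ on the receiver sets in which larger sets come first, with ties broken arbitrarily. Define
\begin{align*}
Z_{\cA}=(W_{\cA},V_{\cA}^n),\qquad
h_{\cA}=\frac1n H\big(Z_{\cA}\,\big|\,S,\{Z_{\cB}:\cB\prec\cA\}\big).
\end{align*}
For a family $\cL$ of sets we write $Z_{\cL}=\{Z_{\cA}:\cA\in\cL\}$, and likewise $W_{\cL}$ and $V^n_{\cL}$.

\begin{lemma}
\label{lemma:chain}
For every $j\in\mathcal{I}_K$,
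\begin{align}
\sum_{\cA:|\cA|\geq j}R_{|\cA|}&\leq\sum_{\cA:|\cA|\geq j}h_{\cA},\label{eqn:large}\\
\sum_{\cA:|\cA|\leq j}|\cA|\,h_{\cA}&\leq\sum_{\cA:|\cA|\leq j}|\cA|\,R^*_{|\cA|}+K\delta_n.\label{eqn:small}
\end{align}
\end{lemma}

\begin{IEEEproof}
The sets of size at least $j$ form an initial segment of the order. The chain rule therefore gives
\begin{align*}
n\sum_{\cA:|\cA|\geq j}h_{\cA}
=H\big(\{Z_{\cA}:|\cA|\geq j\}\,\big|\,S\big)
\geq H\big(\{W_{\cA}:|\cA|\geq j\}\,\big|\,S\big)
=n\sum_{\cA:|\cA|\geq j}R_{|\cA|},
\end{align*}
which is (\ref{eqn:large}).

Next fix a receiver $k$. Split the sets containing $k$ into the family $\cL$ of those with size at most $j$ and the family $\cU$ of those with size greater than $j$. Then
\begin{align*}
n\sum_{\cA\in\cL}h_{\cA}
&\stackrel{(a)}{\leq}\sum_{\cA\in\cL}H\big(Z_{\cA}\,\big|\,S,Z_{\cU},\{Z_{\cB}:\cB\in\cL,\ \cB\prec\cA\}\big)\\
&=H(Z_{\cL}|S,Z_{\cU})\\
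&=H(V^n_{\cL}|S,Z_{\cU})+H(W_{\cL}|S,Z_{\cU},V^n_{\cL})\\
&\stackrel{(b)}{\leq}n\sum_{\cA\in\cL}R^*_{|\cA|}+n\delta_n.
\end{align*}
Step (a) only removes conditioning, because every set in $\cU$ precedes every set in $\cL$. Step (b) follows from (\ref{eqn:basic}), because $(Z_{\cU},V^n_{\cL})$ contains $Y_k^n$ and $W_{\cL}$ is part of $\mathcal{W}_k$. Summing over $k$ counts each set $\cA$ of size at most $j$ exactly $|\cA|$ times, and gives (\ref{eqn:small}).
\end{IEEEproof}

Step (a) and the final count are borrowed from the chain-rule proof of Shearer's lemma; see \cite{CGFS,Rad}. For noiseless links, and written in terms of joint entropies, the inequalities of Lemma \ref{lemma:chain} appear as (102), (104) and (115) in \cite{SLC15}. There (\ref{eqn:small}) is obtained from multiway submodularity and its extensions. A related inequality underlies the inner induction of \cite{Tian}. The numbers $h_{\cA}$ can be viewed as converse counterparts of the reconstructed rates in \cite{RV20}.

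\subsection{Proof of Theorem \ref{theorem:plane}}

\begin{IEEEproof}
By continuity we may assume that $\vec{R}$ is achievable. Using (\ref{eqn:phi}), define the weights
\begin{align*}
w_i=\frac{1}{N_i}\max_j a_j\phi_{i,j}=\max_j\frac{a_j}{N_j}\min\Big\{1,\frac ij\Big\}.
\end{align*}
Each term in the last maximum is non-decreasing in $i$, and becomes non-increasing when divided by $i$. The maximum inherits both properties:
\begin{align}
0\leq w_1\leq w_2\leq\cdots\leq w_K,\qquad
\frac{w_1}{1}\geq\frac{w_2}{2}\geq\cdots\geq\frac{w_K}{K}.\label{eqn:monotone}
\end{align}
Taking successive differences of these two sequences, we obtain $\alpha_j\geq0$ and $\beta_j\geq0$, $j\in\mathcal{I}_K$, such that
\begin{align*}
w_i=\sum_{j\leq i}\alpha_j=i\sum_{j\geq i}\beta_j,\qquad i\in\mathcal{I}_K.
\end{align*}
Multiply (\ref{eqn:large}) by $\alpha_j$ and sum over $j$. Do the same with (\ref{eqn:small}) and $\beta_j$. Since $\sum_j\beta_j=w_1$, the two results read
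\begin{align*}
\sum_{\cA}w_{|\cA|}R_{|\cA|}\leq\sum_{\cA}w_{|\cA|}h_{\cA}\leq\sum_{\cA}w_{|\cA|}R^*_{|\cA|}+Kw_1\delta_n.
\end{align*}
Letting $n\to\infty$ in the outer terms gives
\begin{align}
\sum_{i=1}^K N_iw_iR_i\leq\sum_{i=1}^K N_iw_iR_i^*.\label{eqn:weighted}
\end{align}
Finally, $N_iw_i=\max_ja_j\phi_{i,j}\geq a_i$ and $R_i\geq0$, so (\ref{eqn:weighted}) implies (\ref{eqn:plane}). This proves Theorem \ref{theorem:plane}, and with it Theorem \ref{theorem:main}.
\end{IEEEproof}

\textit{Remark:} The known half-space description also follows. The derivation of (\ref{eqn:weighted}) used only (\ref{eqn:monotone}), and the rest of the converse used only (\ref{eqn:weighted}). Hence $\cC(\vec{R}^*)$ is the set of non-negative $\vec{R}$ satisfying (\ref{eqn:weighted}) for all weights with property (\ref{eqn:monotone}). Up to scaling, the nonzero weight vectors of this kind are $w_i=\prod_{l<i}\theta_l$ with $1\leq\theta_l\leq1+1/l$. Since (\ref{eqn:weighted}) is affine in each $\theta_l$ separately, the $2^{K-1}$ choices $\theta_l\in\{1,1+1/l\}$ suffice. These give the bounds of \cite[Corollary 4]{SLC15} for the full receiver set.

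\textit{Example:} For $K=3$ the four weight vectors are $(1,1,1)$, $(1,1,\frac32)$, $(1,2,2)$ and $(1,2,3)$. Up to scaling, they bound
\begin{align*}
3R_1+3R_2+R_3,\qquad 2R_1+2R_2+R_3,\qquad 3R_1+6R_2+2R_3,\qquad R_1+2R_2+R_3
\end{align*}
by their values at $\vec{R}^*$. These are the four inequalities obtained in \cite{Tian} by Fourier--Motzkin elimination.

\section{Conclusion}

We have given an elementary proof of Tian's characterization of the latent capacity region for symmetric broadcast. The two halves of the proof mirror each other. A down-exchange preserves the total rate $\sum_{\cA}R_{|\cA|}$ and moves it to smaller sets, matching (\ref{eqn:large}). An up-exchange preserves the total delivered rate $\sum_{\cA}|\cA|R_{|\cA|}$ and moves it to larger sets, matching (\ref{eqn:small}). The chain rule supplies, for any reliable code on $p^*$, the intermediate vector $(h_{\cA})$ that joins the two bounds. The problem without the symmetry constraint is not addressed here.

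\end{document}
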